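# Expected Cost of Robust Data-Driven Predictive Control with Short Random Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust data-driven predictive control can be used when the data are too short to identify the plant. This paper asks how short a random experiment may be if the guaranteed cost is to have a finite mean. We consider the unconstrained scheme of Hu and Liu, noise-free input-state-output data, and a controllable plant with $n$ states and $m$ inputs. With centered uniform or Gaussian inputs, the scheme is almost surely feasible after $n+1$ samples, and the plant is identified after $n+m$. In between, the guaranteed cost is heavy-tailed. If the initial state of the experiment is drawn in the same way, the mean is finite if and only if there are at least $n+\min\{m,3\}$ samples, whatever the plant. If the experiment starts from rest, the required length depends on the controllability index, and its worst case is $n+\min\{m,2\sqrt n\}+O(1)$. For $m\ge4$, a randomized closed-loop experiment of length $n+3$ gives a finite mean from every initial state.

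## 1 Introduction

Many data-driven controllers for linear time-invariant (LTI) systems rely on persistently exciting data, which determine the plant [5, 16]. Stabilization is possible with less information, although exact linear-quadratic optimality requires identification except in a degenerate case [14]. For a given data set, the achievable suboptimal cost bounds are characterized in [15].

Hu and Liu [9] build a predictive controller for such short data. At each step, it minimizes a cost bound that holds for all systems consistent with the data. In their case study, the inputs are drawn at random, and the data length is reduced as long as the synthesis problem stays feasible. However, feasibility says nothing about the size of the bound, which is a random variable. This raises the following question: *how many random samples are needed for the guaranteed cost to have a finite mean?*

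Existing results on experiment length use other criteria. Online designs identify a controllable plant in $n+m$ steps [6, 13]. Peregudin and Dinh [10] show that the shortest fixed input sequence that supports stabilization of every controllable plant from rest has length $mn+1$, and they study its noise tolerance. Under process noise, a large controllability index can make learning hard [12]. To our knowledge, the distribution of the guaranteed cost below the identification length has not been studied.

This paper answers the question for controllable plants, noise-free state data, and the unconstrained scheme. With a random initial state, the threshold is exactly $n+\min\{m,3\}$. From rest, it can be as large as $n+\min\{m,2\sqrt n\}$, and this is sharp up to an additive constant. Feedback during the experiment removes the square-root term. The main step bounds the cost by an integral of the smallest singular value of a data pencil, using a division theorem of Skoda [11].

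Section 2 formulates the problem, and Section 3 derives deterministic cost bounds. Sections 4, 5, and 6 treat a random initial state, a zero initial state, and a closed-loop experiment, respectively. Section 7 gives two examples, and Section 8 concludes.

**Notation:** $\sigma_j(M)$ is the $j$th largest singular value of $M$, $M^*$ its conjugate transpose, and $M^\dagger$ its pseudo-inverse. $\mathcal P_j$ denotes the polynomials of degree at most $j$, with the Euclidean norm of the coefficients. Integrals over $\mathbb D=\{\lambda\in\mathbb C:|\lambda|<2\}$ are taken with respect to area. We write $a\lesssim b$ if $a\le cb$, where $c$ may depend on the plant, the weights, the data length, the law of the experiment, and fixed exponents, but not on the realized data.

## 2 Problem Formulation

Consider the system
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),\tag{1}$$
with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$.

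**Assumption 1.** The matrices in (1) are unknown, $(A,B)$ is controllable, and all signals are measured exactly.

Let $\nu=\nu_1\ge\dots\ge\nu_m\ge0$ be the controllability indices, whose sum is $n$. An experiment of length $T$ gives
$$\Xi=[x(0),\dots,x(T)],\quad U=[u(0),\dots,u(T-1)],\quad Y=[y(0),\dots,y(T-1)].$$
Let $X=\Xi J_0$ and $X_+=\Xi J_1$, where $J_0$ and $J_1$ select the first and the last $T$ columns. Define
$$W=\begin{bmatrix}X\\U\end{bmatrix},\qquad \Pi(\lambda)=X-\lambda X_+,\qquad r=T-n,\qquad d=T-\nu .$$

Let $\Sigma$ be the set of systems consistent with the data, and let $Q,R>0$ be weights. At the state $x$, the scheme of [9] minimizes $x^\top Px$ over $P>0$ and gains $F$, subject to
$$(A+BF)^\top P(A+BF)-P+(C+DF)^\top Q(C+DF)+F^\top RF<0\tag{2}$$
for all systems in $\Sigma$. The proof of [9, Theorem 1] converts this problem into equivalent linear matrix inequalities. Denote the infimum by $\eta_T(x)$, with $\eta_T(x)=\infty$ in the infeasible case. The *guaranteed cost* and its *tail index* are
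$$\eta_T=\sup_{\|x\|\le1}\eta_T(x),\qquad \alpha_T=\sup\{s\ge0:\mathbb E\,\eta_T^s<\infty\}.$$

The experiment is described by a vector $\xi\in\mathbb R^N$. With a *random initial state*, $\xi$ collects $x(0)$ and all inputs. For an experiment *from rest*, $x(0)=0$ and $\xi$ collects the inputs.

**Assumption 2.** The direction $\xi/\|\xi\|$ has a density on the unit sphere that is bounded above and below by positive constants.

This holds for independent centered uniform entries and for nondegenerate centered Gaussian vectors.

We use the one-variable case of Skoda's theorem.

**Lemma 1** ([11]; see also [4, Chapter VIII, §9]). *Let $\Phi$ be a holomorphic $p\times K$ matrix with full row rank $p<K$ on $\mathbb D$. Let $\epsilon>0$ and $w=\det(\Phi\Phi^*)^{-1-\epsilon}$. For every holomorphic $f$ for which the right side below is finite, there is a holomorphic $g$ with $\Phi g=f$ and*
$$\int_{\mathbb D}\|g\|^2w\le\Big(1+\frac1\epsilon\Big)\int_{\mathbb D}f^*(\Phi\Phi^*)^{-1}f\,w .$$

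We also use the dimension theory of semialgebraic sets [2] and two elementary facts.

- **(F1)** The restriction of a complex matrix $L$ to real vectors, viewed as a real map, has $j$th singular value at least $\sigma_j(L)/\sqrt2$. Indeed, $\operatorname{Re}(L^*L)\ge L^*L/2$.
- **(F2)** If $v$ is uniform on a fixed cube and $M$ is real, then $\mathbb P(\|Mv-b\|\le\delta)\lesssim\delta^j/(\sigma_1(M)\cdots\sigma_j(M))$ for every $b$.

## 3 Deterministic Bounds on the Guaranteed Cost

A square-summable sequence $g_k\in\mathbb R^T$ is a *plan from $x$* if $Xg_0=x$ and $Xg_{k+1}=X_+g_k$ for all $k$. With $g(\lambda)=\sum_kg_k\lambda^k$, this reads $\Pi(\lambda)g(\lambda)=x$. Its cost is
$$J(g)=\sum_k\big(\|Q^{1/2}Yg_k\|^2+\|R^{1/2}Ug_k\|^2\big).$$
The next lemma is a consequence of the gain parametrization in [5, 14, 15].

**Lemma 2.** *Problem (2) is feasible if and only if every $x$ has a plan. In that case, $\eta_T(x)$ is the infimum of $J$ over the plans from $x$.*

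**Proof.** Let $(P,F)$ be feasible, and let $h$ be a row with $hW=0$. Adding $vh$ to $[A,B]$ preserves consistency for every $v$. By (2), $A+BF$ is bounded on $\Sigma$, so $h[I,F^\top]^\top=0$. Hence $[I,F^\top]^\top=W\Theta$ for some $\Theta$. The sequence $g_k=\Theta(A+BF)^kx$ is a plan, and summing (2) along it gives $J(g)\le x^\top Px$.

Conversely, let every $x$ have a plan. Then $X$ has full row rank. Write $g_k=X^\dagger x_k+v_k$ with $v_k\in\ker X$. Plans are the square-summable trajectories of an LTI system with state $x_k$ and input $v_k$, which is therefore stabilizable.

Adding $\epsilon\|g_k\|^2$ makes the stage cost positive definite. Linear-quadratic theory gives an optimal law $g_k=\Theta x_k$ with $X\Theta=I$ and value $x^\top Px$, where $P>0$. For $F=U\Theta$, every system in $\Sigma$ has $A+BF=X_+\Theta$ and $C+DF=Y\Theta$. The left side of (2) is then $-\epsilon\Theta^\top\Theta<0$. Thus $\eta_T(x)\le J(g)+\epsilon\sum_k\|g_k\|^2$ for every plan and every $\epsilon>0$. ∎

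**Lemma 3.** *Let $T\le n+m$, and let $\lambda$ be real with $|\lambda|\le\lambda_0=1/(2+2\|A\|)$. If $\eta_T<\infty$, then*
$$\sigma_T(W)\lesssim\sigma_n(\Pi(\lambda))\,(1+\sqrt{\eta_T}).$$

**Proof.** Take a unit vector $q$ with $\|q^\top\Pi(\lambda)\|=\sigma_n(\Pi(\lambda))$, and a plan $g$ from $q$. Then $1\le\sigma_n(\Pi(\lambda))\|g(\lambda)\|$. The vectors $\hat x=Xg(\lambda)$ and $\hat u=Ug(\lambda)$ satisfy $(I-\lambda A)\hat x=q+\lambda B\hat u$ and $\|\hat u\|\lesssim\sqrt{J(g)}$. Hence $\sigma_T(W)\|g(\lambda)\|\lesssim1+\sqrt{J(g)}$. Take the infimum over $g$. ∎

**Remark 1.** Every input applied by the scheme keeps $(x,u)$ in $\operatorname{im}W$, so the same proof applies to its closed-loop trajectories. The lower bounds below therefore also hold for the cost actually incurred from the worst unit initial state.

From now on, we use Brunovský coordinates [3], with inputs $v_i$ and states
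$$x_{ij}(k)=v_i(k-j),\qquad1\le j\le\nu_i .$$
The values $v_i(-j)$ are the entries of the initial state. This change multiplies $\Xi$ and $W$ on the left by fixed invertible matrices, and it acts on $\xi$ by an invertible linear map. Lemma 3 and Assumption 2 are preserved.

Scaling $\xi$ does not change $\Sigma$. Up to constant factors in all tail probabilities, we may therefore assume that $\xi$ is uniform on $\Omega=[-2,2]^N$. In particular, $J(g)\lesssim\sum_k\|g_k\|^2$.

When $x(0)=0$, we identify a row of length $T$ with its generating polynomial modulo $z^T$. The rows of $W$ are then
$$z^jv_i(z),\qquad 1\le i\le m,\quad0\le j\le\nu_i.\tag{3}$$
Those with $j\ge1$ form $X$, and those with $j<\nu_i$ form $X_+$.

For $T\ge n+m$, suitable monomials $v_i$ make the rows (3) independent. A maximal minor of $W$ is thus a nonzero polynomial in $\xi$. In both experiments, the plant is then almost surely identified, and $\eta_T$ is a finite constant.

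**Lemma 4.** *Let $0\le r<m$. Suppose that the interior of $\Omega$ contains a semialgebraic set of dimension $N-r$, at each point of which $W$ has full column rank and $\Pi(\lambda)$ loses row rank for some real $|\lambda|\le\lambda_0$. Then $\mathbb P(\eta_T>t)\gtrsim t^{-r/2}$ for $t\ge1$.*

**Proof.** Take a compact piece of an $(N-r)$-dimensional manifold in this set. For small $\delta$, its $\delta$-neighborhood has volume $\gtrsim\delta^r$. There, $\sigma_T(W)\gtrsim1$ and $\sigma_n(\Pi(\lambda))\lesssim\delta$ for some admissible $\lambda$. Lemma 3 gives $\eta_T\gtrsim\delta^{-2}$. ∎

The upper bound exploits the overlap between $X$ and $X_+$, which makes its exponent independent of $n$.

**Lemma 5.** *Let $\Xi'$ consist of $p\ge1$ rows of $\Xi$. Let $G\in\mathbb R^{T\times K}$ have orthonormal columns, with $K>p$ and $\operatorname{rank}[J_0G,J_1G]\le K+e$. Define*
$$\Phi(\lambda)=\Xi'(J_0-\lambda J_1)G,\qquad \mathcal I=\int_{\mathbb D}\sigma_p(\Phi)^{-2-2e-\epsilon},\qquad\epsilon>0 .$$
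*If $\mathcal I<\infty$, then for every real polynomial vector $f$, the equation $\Phi g=f$ has a solution with real coefficients and*
$$\sum_k\|g_k\|^2\lesssim\mathcal I\,\sup_{\mathbb D}\|f\|^2 .$$
*The constant is independent of $G$.*

**Proof.** The function $\sigma=\sigma_p(\Phi)$ is bounded and Lipschitz, so $\mathcal I<\infty$ excludes zeros in $\mathbb D$.

In an orthonormal basis of $\operatorname{im}[J_0G,J_1G]$, write $\Phi=ZM(\lambda)$, where $Z$ represents $\Xi'$ and $M$ represents $(J_0-\lambda J_1)G$. Since $J_0-\lambda J_1$ is injective for every $\lambda$, the singular values of $M$ are bounded above and below on $\mathbb D$. Its image has codimension at most $e$.

The matrix $\tilde Z=(ZZ^\top)^{-1/2}Z$ has orthonormal rows. On the subspace $\{q:\tilde Z^\top q\in\operatorname{im}M\}$, which has codimension at most $e$, we have $\|q^*\tilde ZM\|\gtrsim\|q\|$. Thus all but $e$ singular values of $\tilde ZM$ are $\gtrsim1$. The remaining ones are at least $\sigma/\|Z\|\gtrsim\sigma$. Therefore
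$$\sigma^{2e}\lesssim\frac{\det(\Phi\Phi^*)}{\det(ZZ^\top)}\lesssim1 .$$

Apply Lemma 1 with $\epsilon/(2e)$. The constant $\det(ZZ^\top)$ cancels, and we obtain $\int_{\mathbb D}\|g\|^2\lesssim\mathcal I\sup\|f\|^2$. This integral dominates $\sum_k\|g_k\|^2$. Finally, replace each $g_k$ by its real part. ∎

For $T>n$, Lemma 2 and Lemma 5 with $G=I$ and $e=1$ give
$$\eta_T\lesssim\int_{\mathbb D}\sigma_n(\Pi(\lambda))^{-4-\epsilon}.\tag{4}$$

## 4 Experiments with a Random Initial State

To use (4), we estimate the volume of
$$E_\delta=\{(\xi,\lambda)\in\Omega\times\overline{\mathbb D}:\sigma_n(\Pi(\lambda))\le\delta\}.$$
For $q\ne0$, the row $q^\top\Pi(\lambda)$ is obtained by filtering the signals $v_i$ with the polynomials $(z-\lambda)\sum_jq_{ij}z^{j-1}$, at least one of which is nonzero. Since the values $v_i(-j)$ are free, a triangular elimination gives the following property.

- **(P)** For every $q\ne0$ and every $\lambda$, the $T$ entries of $q^\top\Pi(\lambda)$ are linearly independent forms in $\xi$. So are the $T+1$ entries of $q^\top\Xi$.

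**Lemma 6.** *For a random initial state and $r\ge1$, we have $\dim E_0\le N-r$. Moreover, $\operatorname{vol}E_\delta\lesssim\delta^{r+1+\theta}$ for some $\theta>0$ and all $0<\delta\le1$.*

**Proof.** *Step 1: the dimension.* By (P), the real triples $(\xi,\lambda,q)$ with $\|q\|=1$ and $q^\top\Pi(\lambda)=0$ form a manifold of dimension
$$(n-1)+1+(N-T)=N-r.\tag{5}$$
This bounds the part of $E_0$ with real $\lambda$. It remains to show that the fiber over each nonreal $\lambda$ has dimension at most $N-r-2$.

By (P), the set where $\Xi$ loses row rank has dimension at most $(n-1)+N-(T+1)=N-r-2$. At any other point of the fiber, the row space of $\Xi$ contains
$$s=(\operatorname{Im}\lambda^{-k})_{k=0}^T\quad\text{and}\quad s'=(\operatorname{Re}\lambda^{-k})_{k=0}^T.$$
The set $\mathcal M=\{(q,\xi):q^\top\Xi=s\}$ is an affine bundle over $\mathbb R^n\setminus\{0\}$, of dimension $N-r-1$. It is connected up to the symmetry $(q,\xi)\mapsto(-q,-\xi)$. By analyticity, it suffices to find one point of $\mathcal M$ at which $s'$ and the rows of $\Xi$ are independent.

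Using unit impulses, choose $\xi'$ such that the rows of $\Xi(\xi')$ are the unit vectors at positions $r+2,\dots,T$ and one zero row. Let $q$ select the zero row, and take $(q,\xi)\in\mathcal M$. Then $(q,\xi+t\xi')\in\mathcal M$ for all $t$. The selected row equals $s$, while the other rows, divided by $t$, tend to these unit vectors. Since $s$ and $s'$ are independent on positions $0$ and $1$, every large $t$ gives the required point.

*Step 2: a large Jacobian.* Fix $\lambda$, put $\tau=2\delta$, and consider the regularized inverse
$$\Psi(\xi)=\tau\Pi^*(\tau^2I+\Pi\Pi^*)^{-1},\qquad\|\Psi\|\le\tfrac12 .$$
Its derivative in a direction $\dot\xi$ satisfies
$$\tau\dot\Psi=\tau^4(\tau^2I+\Pi^*\Pi)^{-1}\dot\Pi^*(\tau^2I+\Pi\Pi^*)^{-1}-\Psi\dot\Pi\Psi .$$

Suppose that $\sigma=\sigma_n(\Pi)\le\delta$. Let $q,g_0$ be the corresponding left and right singular vectors. Let $g_1,\dots,g_r\in\ker\Pi$ be the last $r$ right singular vectors. Put $\gamma=\tau^2/(\tau^2+\sigma^2)\ge4/5$ and $b_j=q^*\dot\Pi g_j$. Then
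$$\tau g_0^*\dot\Psi q=\gamma^2\bar b_0-\gamma(1-\gamma)b_0,\qquad\tau g_j^*\dot\Psi q=\gamma\bar b_j\quad(j\ge1).$$
Hence $\|\dot\Psi\|\gtrsim\|b\|/\delta$.

By (P) and compactness in $(q,\lambda)$, the complex matrix of $\dot\xi\mapsto b$ has $r+1$ singular values $\gtrsim1$. By (F1), the real Jacobian of $\Psi$ has $r+1$ singular values $\gtrsim1/\delta$. Thus one of its minors of order $r+1$ has modulus $\gtrsim\delta^{-r-1}$.

*Step 3: the volume.* Cover $E_\delta$ according to the choice of this minor. Fix $\lambda$ and all coordinates of $\xi$ except the $r+1$ that index its columns. The corresponding components of $\Psi$ form a bounded rational map of degree at most $2n$. By Bézout's theorem, each value has at most $(2n)^{r+1}$ regular preimages. The change of variables formula shows that the slice has volume $\lesssim\delta^{r+1}$. Consequently,
$$\operatorname{vol}E_\delta\lesssim\delta^{r+1}\sum_\pi\operatorname{vol}(\pi E_\delta),$$
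where $\pi$ ranges over the projections that delete $r+1$ coordinates of $\xi$.

By the Łojasiewicz inequality [2], $E_\delta$ lies within distance $O(\delta^\theta)$ of $E_0$ for some $\theta>0$. By Step 1, $\pi E_0$ is a compact semialgebraic set of positive codimension in $\mathbb R^{N-r+1}$. The $\rho$-neighborhood of such a set has volume $O(\rho)$ [17]. Thus $\operatorname{vol}(\pi E_\delta)\lesssim\delta^\theta$. ∎

**Theorem 1.** *Consider the system (1) under Assumptions 1 and 2, with a random initial state.*

1. *If $r\ge1$, then $\eta_T<\infty$ almost surely.*
2. *If $0\le r<m$, then $\mathbb P(\eta_T>t)\gtrsim t^{-r/2}$ for $t\ge1$.*
3. *If $r\ge3$, then $\alpha_T>(r+1)/4$.*

*Consequently, $\mathbb E\,\eta_T<\infty$ if and only if $T\ge n+\min\{m,3\}$.*

**Proof.** The projection of $E_0$ to $\Omega$ is a null set, so statement 1 follows from (4).

For statement 3, choose $s>(r+1)/4\ge1$ and $\epsilon>0$ with $(4+\epsilon)s<r+1+\theta$. By (4), Jensen's inequality, and Lemma 6,
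$$\mathbb E\,\eta_T^s\lesssim\mathbb E\int_{\mathbb D}\sigma_n(\Pi)^{-(4+\epsilon)s}<\infty.$$

For statement 2, choose $c_2,\dots,c_m\in\{0,1\}$ with sum $r$. Define $\xi^\circ$ by $x(0)=0$ and
$$v_1=z^d,\qquad v_i=z^{a_i},\qquad a_i=\sum_{2\le l<i}(\nu_l+c_l)\quad(i\ge2).\tag{6}$$
The rows (3) include all of $1,z,\dots,z^{T-1}$, so $W$ has full column rank. The rows of $X_+$ are distinct monomials. The rows of $\Pi(1)$ are obtained from them by multiplication by the unit $z-1$, so $\Pi(1)$ has full row rank. The row $z^\nu v_1$ of $\Pi(0)$ vanishes.

Near $\xi^\circ$, both $\Xi$ and $\Pi(1)$ keep full row rank. Thus $\Pi(\lambda)$ loses rank at only finitely many $\lambda$, and then only by one. A small piece of the manifold in (5) through $\xi=\xi^\circ$, $\lambda=0$ therefore projects with finite fibers onto a set of dimension $N-r$. Lemma 4 applies to this set.

Finally, $T<n$ gives infeasibility, statement 2 gives an infinite mean for $0\le r<\min\{m,3\}$, and $T\ge n+m$ gives identification. ∎

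**Remark 2.** The squared norm of the pseudo-inverse of an $n\times(n+r)$ Gaussian matrix has a finite mean exactly when $r\ge2$. This is the familiar oversampling rule of randomized linear algebra [7]. Here one more sample is needed because the pencil can lose rank at any real $\lambda$ in an interval.

## 5 Experiments Starting from Rest

From rest, property (P) fails, and small zeros of the polynomial $v_1$ become important. We treat the longest chain separately.

Let $W_1$ consist of the rows $z^jv_1$, $0\le j\le\nu$, and put $\sigma_*=\sigma_{\nu+1}(W_1)$. Let $G$ be an orthonormal basis of $\ker W_1$. Let $\Pi'$ consist of the $p=n-\nu$ rows of $\Pi$ that belong to the other chains. Almost surely $v_1(0)\ne0$, and then $G$ has $K=p+r-1$ columns.

**Lemma 7.** *If $r\ge1$ and $0<s<d(d+1)/(2T)$, then $\mathbb E\,\sigma_*^{-s}<\infty$.*

**Proof.** Order the zeros $\zeta_1,\dots,\zeta_{T-1}$ of $v_1$ by increasing modulus, and let $\rho_j=\min\{1,|\zeta_j|\}$. Write $v_1=\mu_0\prod_j\phi_j$, where $\phi_j=z-\zeta_j$ if $|\zeta_j|\le1$ and $\phi_j=1-z/\zeta_j$ otherwise. Put
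$$\rho=\rho_d,\qquad\mu=|\mu_0|\prod_{j>d}\rho_j\lesssim1 .$$
Expanding the product gives $|v_1(k)|\lesssim\mu\rho^{d-k}$ for $0\le k\le d$. Hence
$$\mathbb P(\mu\le a,\ \rho\le b)\lesssim a^{d+1}b^{d(d+1)/2}.\tag{7}$$

Factor $v_1=fh$ with $f=\prod_{j<d}\phi_j$. Then $|h(0)|=\mu\rho$, and all zeros of $h$ have modulus at least $\rho$. The first $T$ coefficients of $1/h$ are thus $O(\mu^{-1}\rho^{-T})$. For $q\in\mathcal P_\nu$, the polynomial $qf$ has degree below $T$ and equals $qv_1/h$. Therefore
$$\|q\|\lesssim\|qf\|\lesssim\mu^{-1}\rho^{-T}\|qv_1\bmod z^T\|.$$
This proves $\sigma_*\gtrsim\mu\rho^T$. Summing (7) over dyadic $a$ and $b$ gives the claim, since $sT<d(d+1)/2$ and $s<d+1$. ∎

**Lemma 8.** *Let $p\ge1$, $r\ge4$, and $\epsilon>0$. Uniformly in $\lambda\in\mathbb D$ and $0<\delta\le1/4$,*
$$\mathbb P\big(\sigma_p(\Pi'(\lambda)G)\le\delta\big)\lesssim\delta^{r-3-\epsilon}.$$

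**Proof.** We work modulo $z^T$. On the stated event, there is a complex unit vector $q=(q_i)_{i\ge2}$ with $\deg q_i<\nu_i$ such that $(z-\lambda)\sum q_iv_i$ is within $\delta$ of $v_1\mathcal P_\nu$.

Put $\chi=(z-\lambda)(z-\bar\lambda)$. Let $\Lambda$ have orthonormal rows and kernel $v_1\mathcal P_{\nu+1}$, so that it has $\kappa=p+r-2$ rows. Multiplying by $z-\bar\lambda$ and taking the real or imaginary part gives a real unit vector $q$ with
$$\Big\|\Lambda\chi\sum q_iv_i\Big\|\lesssim\delta.\tag{8}$$
With a larger constant, (8) then holds on a subset of the shell $1/4\le\|q\|\le2$ of volume $\gtrsim\delta^{p-1}$. The required probability is therefore $\lesssim\delta^{1-p}$ times the integral, over the shell, of the probability of (8).

Fix $q$ in the shell, and choose $i$ with $\|q_i\|\gtrsim1$. Condition on all inputs except $v_i$. Let $M$ be the map $f\mapsto\Lambda q_if$. Let $\mathcal R$ be the resultant of $q_i$ and $v_1$, with formal degrees $a=\nu_i-1$ and $T-1$. We claim that
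$$\sigma_1(M)\cdots\sigma_\kappa(M)\gtrsim|\mathcal R|.$$
For $a=0$, this is immediate. For $a\ge1$, compose the Sylvester map $(f,h)\mapsto q_if+v_1h$ with truncation and with $\Lambda$. This multiplies the Sylvester matrix by a matrix with orthonormal rows, annihilates the columns belonging to $h$, and leaves columns of $M$. Since all entries are bounded, the Hadamard–Fischer inequality gives the claim.

Multiplication by $\chi$ is uniformly injective on $\mathcal P_{T-3}$, which has codimension two. Thus $\sigma_j(M\chi)\gtrsim\sigma_{j+2}(M)$. By (F2), the conditional probability of (8) is
$$\lesssim\min\{1,\delta^{\kappa-2}/|\mathcal R|\}\le\delta^{s(\kappa-2)}|\mathcal R|^{-s},\qquad0<s<1.$$

It remains to show that $|\mathcal R|^{-s}$ is locally integrable in $(q_i,v_1)$ wherever $q_i\ne0$. We may assume $a\ge1$. Regard both polynomials as binary forms. After a rotation of the variables, which preserves $\mathcal R$, the leading coefficient of $q_i$ is locally bounded away from zero. Its roots $\zeta_j$ are then bounded, and $|\mathcal R|\gtrsim\prod_j|v_1(\zeta_j)|$.

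As in the Atiyah–Hitchin coordinates for rational maps [1], replace the $a$ lowest coefficients of $q_i$ by the roots $\zeta_j$, and the $a$ lowest coefficients of $v_1$ by the values $v_1(\zeta_j)$. Use one complex variable for each conjugate pair. The two Vandermonde Jacobians cancel. The integral is thus bounded by products of local integrals of $|y|^{-s}$ over $\mathbb R$ and of $|y|^{-2s}$ over $\mathbb C$, which are finite.

The resulting exponent is $1-p+s(p+r-4)$, which tends to $r-3$ as $s\to1$. ∎

**Theorem 2.** *Consider the system (1) under Assumptions 1 and 2, with the experiment starting from rest. Put*
$$\beta=\min\Big\{\frac r2,\ \frac{d(d+1)}{4\nu}\Big\}.$$

1. *The problem is infeasible for $r\le0$, and almost surely feasible for $r\ge1$.*
2. *If $1\le r<m$, then $\mathbb P(\eta_T>t)\gtrsim t^{-\beta}$ for $t\ge1$.*
3. *If $r\ge10$, then*
$$\frac1{\alpha_T}\le\frac{4T}{d(d+1)}+\frac6{r-3}.\tag{9}$$

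*In particular, $\beta/8\le\alpha_T\le\beta$ for $10\le r<m$.*

**Proof.** *Statement 1.* The first column of $X$ is zero, so $\operatorname{rank}X<n$ for $r\le0$. For $r\ge1$, monomial inputs show that $\operatorname{rank}X=n$ almost surely. This is sufficient, as also observed in [10]. Indeed, $X_+$ then has full row rank, and multiplication by $z-\lambda$ is invertible modulo $z^T$ for $\lambda\ne0$. Thus $\Pi(\lambda)$ always has full row rank, and (4) applies.

*Statement 2, exponent $d(d+1)/(4\nu)$.* Work in a fixed small neighborhood of the point (6), where $\sigma_T(W)\gtrsim1$. Write $v_1=fh$, with $f$ monic of degree $d$ and $h\in\mathcal P_{\nu-1}$. The map $(f,h)\mapsto v_1$ is a local diffeomorphism at $(z^d,1)$. The event
$$|f_k|\le\epsilon^{d-k}\quad(0\le k<d)$$
therefore has probability $\gtrsim\epsilon^{d(d+1)/2}$ for small $\epsilon$.

On this event, $\epsilon^{-d}f(\epsilon z)$ is monic with bounded coefficients. Dividing $z^{T-1}$ by it and rescaling gives $z^{T-1}=qf+O(\epsilon^\nu)$, with $q$ monic of degree $\nu-1$. Hence $zqv_1=O(\epsilon^\nu)$ modulo $z^T$, and $\sigma_n(X)\lesssim\epsilon^\nu$. Lemma 3 with $\lambda=0$ gives $\eta_T\gtrsim\epsilon^{-2\nu}$.

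*Statement 2, exponent $r/2$.* If $\nu_2=0$, then $d=r$. Lemma 4 applies near (6) to the subspace $v_1(0)=\dots=v_1(r-1)=0$.

If $\nu_2\ge1$, choose $c_3,\dots,c_m\in\{0,1\}$ with sum $r-1$. Take $v_1=1$, $v_2=z^{\nu-1}+z^{T-1}$, and $v_i=z^{a_i}$ for $i\ge3$, where
$$a_i+\nu_i=\nu+\nu_2-1+\sum_{3\le l\le i}(\nu_l+c_l).$$
The rows (3) span all polynomials modulo $z^T$. The only relation among the rows of $X$ is $z^\nu v_1=zv_2$.

For $q$ near this relation, $q_{21}\ne0$, so the $T-1$ nontrivial equations in $q^\top X=0$ are independent. The nearby solutions $(\xi,q)$ with $\|q\|=1$ form a manifold of dimension $N-r$. It projects to $\xi$ with finite fibers, and Lemma 4 applies again.

*Statement 3.* Split a state of norm at most one as $(x_1,x')$, where $x_1$ belongs to the first chain. Let $\omega(\lambda)$ be the generating polynomial of the state-input pairs of this chain under zero input, starting from $x_1$. Put $g^{(1)}=W_1^\dagger\omega$. The first-chain rows of $\Pi g^{(1)}$ equal $x_1$, and $\sup_{\mathbb D}\|g^{(1)}\|\lesssim1/\sigma_*$.

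If $p\ge1$, we complete this to a plan $g^{(1)}+G\tilde g$ by solving
$$\Pi'G\tilde g=x'-\Pi'g^{(1)}.$$
The $\nu$ independent first-chain rows of $\Xi$ annihilate both $J_0G$ and $J_1G$. Thus $\operatorname{rank}[J_0G,J_1G]\le T+1-\nu=K+2$. Lemmas 2 and 5 give
$$\eta_T\lesssim\sigma_*^{-2}(1+\mathcal I),\qquad\mathcal I=\int_{\mathbb D}\sigma_p(\Pi'G)^{-6-\epsilon},$$
with $\mathcal I=0$ if $p=0$.

By Lemma 7, the first factor has all moments of order below $d(d+1)/(4T)$. By Lemma 8 and Jensen's inequality, the second has any given moment of order in $[1,(r-3)/6)$ when $\epsilon$ is small. Hölder's inequality gives (9).

Finally, $d\ge r\ge10$ bounds the right side of (9) by $4\nu/(d(d+1))+13/r\le8/\beta$. ∎

**Corollary 1.** *In the setting of Theorem 2, let $T^\star$ be the least length with $\mathbb E\,\eta_T<\infty$. Then*
$$T^\star\ge\min\big\{n+m,\ \max\{n+3,\ \nu+2\sqrt\nu-\tfrac12\}\big\},$$
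$$T^\star\le\min\big\{n+m,\ \max\{n+16,\ \nu+\lceil3\sqrt\nu\rceil+7\},\ n+\lceil2\sqrt n\rceil+11\big\}.$$
*Hence the largest $T^\star$ among controllable plants of size $(n,m)$ is $n+\min\{m,2\sqrt n\}+O(1)$, with an absolute constant.*

**Proof.** For $T<n+m$, a finite mean requires $r\ge1$ and $\beta>1$. This gives the lower bound.

For the upper bound, we show that the right side of (9) is below one. If $r\ge16$ and $d\ge3\sqrt\nu+7$, its terms are at most $1/2$ and $6/13$. If $r\ge2\sqrt n+11$, then $d\ge r\ge13$ and $4T\le r^2-18r+121$. It then suffices that $13r^2-184r+363>0$, which holds for $r\ge13$.

The last assertion follows by taking $\nu=n$. ∎

## 6 A Closed-Loop Experiment

The square-root term can be avoided by drawing the span of the data first and keeping the experiment inside it. Let $m\ge4$ and $\ell=m-3$.

**Algorithm 1** (experiment of length $n+3$).

1. Draw $\Theta\in\mathbb R^{\ell\times(n+m)}$ with independent standard Gaussian entries.
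2. For $k=0,\dots,n+2$, apply any $u(k)$ such that $(x(k),u(k))$ lies in $\ker\Theta$ but not in the span of the earlier pairs.
3. Run the scheme of [9] with the collected data.

**Theorem 3.** *Under Assumption 1, with $m\ge4$ and any initial state, Algorithm 1 is almost surely well defined and gives $\mathbb E\,\eta_{n+3}<\infty$.*

**Proof.** Almost surely, $\ker\Theta=\{(x,F_0x+G_0v):x\in\mathbb R^n,\ v\in\mathbb R^3\}$ with $(A+BF_0,BG_0)$ controllable. Indeed, this condition is Zariski open, and it is nonempty by Heymann's lemma [8].

Step 2 is the online design of [13] applied to this subsystem. If no admissible input existed, the earlier states would span an invariant subspace containing $\operatorname{im}BG_0$. The earlier pairs would then span $\ker\Theta$, which has dimension $n+3$. This is impossible for $k\le n+2$, so $\operatorname{im}W=\ker\Theta$.

As in Section 3, we may take the entries of $\Theta$ in Brunovský coordinates to be independent and uniform. A trajectory stays in $\ker\Theta$ exactly when its input series satisfies $H(\lambda)v(\lambda)=f(\lambda)$. Here $H$ is $\ell\times m$, its entries in column $i$ are independent random polynomials of degree at most $\nu_i$, and $f$ is a polynomial that is bounded for bounded initial states. Lemma 1 with $\epsilon=1/8$ and Lemma 2 give
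$$\eta_{n+3}\lesssim1+\int_{\mathbb D}\operatorname{tr}\big[(HH^*)^{-1}\big]\det(HH^*)^{-9/8}.\tag{10}$$
As before, a finite integral excludes a loss of rank.

Fix a nonreal $\lambda$. Let $t_l$ be the distance of row $l$ of $H(\lambda)$ from the span $\mathcal S_l$ of the preceding rows. Let $t_l'\le t_l$ be its distance from $\mathcal S_l+\mathbb Ce_1$, where $e_1$ is the first unit row. By symmetry, the mean of the integrand in (10) is
$$\ell\;\mathbb E\Big[t_\ell^{-17/4}\prod_{l<\ell}t_l^{-9/4}\Big].\tag{11}$$

Applying (F1) and (F2) to the constant coefficients shows that a row is within $\delta$ of a fixed subspace of codimension $j$ with probability $\lesssim\delta^j$. Conditionally on the preceding rows, this gives $\mathbb P(t_\ell\le\delta)\lesssim\delta^4$.

For a second estimate, put $w=\operatorname{dist}(e_1,\mathcal S_\ell)$. Then $t_\ell^2=t_\ell'^2+|wH_{\ell1}(\lambda)+b|^2$, where $t_\ell'$ and $b$ do not involve $H_{\ell1}$. Since $\nu_1\ge1$, the planar density of $H_{\ell1}(\lambda)$ is $\lesssim1/|\operatorname{Im}\lambda|$. Thus the same probability is $\lesssim\delta^5/(w^2|\operatorname{Im}\lambda|)$. The geometric mean of the two estimates shows that
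$$\mathbb E\big[t_\ell^{-17/4}\mid\text{preceding rows}\big]\lesssim w^{-1}|\operatorname{Im}\lambda|^{-1/2}.$$

Computing a Gram determinant in two orders gives $w\prod_{l<\ell}t_l=\prod_{l<\ell}t_l'$. Hence (11) is
$$\lesssim|\operatorname{Im}\lambda|^{-1/2}\;\mathbb E\prod_{l<\ell}(t_l')^{-9/4}.$$
Each $t_l'$ in this product is a distance from a subspace of codimension at least four. Successive conditioning therefore bounds the expectation uniformly in $\lambda$. Since $|\operatorname{Im}\lambda|^{-1/2}$ is integrable over $\mathbb D$, the proof is complete. ∎

## 7 Case Study

The values in this section follow from the theorems or by direct calculation.

First, consider a shift register in which each state receives the preceding one, and each of the first $m$ states has its own actuator. Here $B$ has full column rank and $\nu=n-m+1$. At $T=n+m-1$, we have $d=2m-2$, and $d(d+1)\le4\nu$ whenever $m^2\le n$. In that case, no experiment from rest that satisfies Assumption 2 has a finite mean before it identifies the plant. For $n=100$ and $m=10$, the lengths are as follows.

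| Requirement | Length |
|---|---|
| Almost sure feasibility | 101 |
| Finite mean, random initial state | 103 |
| Finite mean, from rest | 110 |
| Finite mean, Algorithm 1 from rest | 103 (sufficient) |
| Identification | 110 |

Second, consider a delay line of length $n$ driven by $u_1$, together with an input $u_2$ that has no effect. Let $y=x$, $Q=I$, and $R=I$. With the model known, the worst cost over unit states is $n$.

From rest with $T=n+1$, all data columns satisfy $u_2=h_0u_1+\sum_{j=1}^nh_jx_j$, where $h(z)=u_2(z)/u_1(z)$. Considering the first input of a plan from the $n$th unit vector gives
$$\eta_{n+1}\ge h_n^2/(1+h_0^2).$$
For $n=4$, $u_1(z)=0.01+0.1z$, and $u_2(z)=0.1$, the problem is feasible, but the guaranteed cost exceeds $9\times10^7$ instead of being $4$. The cause is the small zero of $u_1$, as in the proof of Theorem 2.

## 8 Conclusion

For controllable plants and noise-free state data, almost sure feasibility of the unconstrained scheme does not ensure a finite expected guarantee. The exact threshold is $n+\min\{m,3\}$ samples with a random initial state. From rest, the worst-case threshold is $n+\min\{m,2\sqrt n\}+O(1)$, and a closed-loop experiment removes the square-root term.

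The constants in the moment bounds depend on the plant and may be large. The exact tail indices are not determined here, and noise, constraints, and input-output data are not covered.
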